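# A nested inertial algorithm for inverse strongly monotone problems on bounded sets, with the best rate valid in all real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nested inertial algorithm is proposed for the inclusion $0\in Ax+Bx$ on a convex set of diameter $D$ in an arbitrary real Banach space. Here $A$ is $\alpha$-inverse strongly monotone and $B$ is monotone. Each step uses one exact value of $A$ and one backward step, that is, one solution of the problem with $A$ replaced by a constant. After $N$ steps the gap is $O(D^2/(\alpha\log N))$, with an absolute constant. If $A$ is defined everywhere and has a zero of norm at most $R$, the algorithm finds $x$ with $\|Ax\|=O(R/(\alpha\log N))$. Both orders are the best that hold in all Banach spaces: in $\ell_1$, no method based on $N$ values of $A$ does better, even with randomization. As an application, an anchored version is shown to converge strongly for solvable inclusions with maximal monotone $B$ in every reflexive, smooth, strictly convex space with the Kadec–Klee property.

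**Keywords** Inverse strongly monotone · Inertial algorithm · Banach space · Oracle complexity · Zeros

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. We consider the problem

$$\text{find}\quad z\in E\quad\text{with}\quad 0\in Az+Bz, \tag{1}$$

where $B:E\to2^{E^*}$ is monotone and $A$ is *$\alpha$-inverse strongly monotone* for some $\alpha>0$:

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2. \tag{2}$$

Smooth convex minimization is the special case in which $A$ is a gradient. In Hilbert spaces, the standard method for (1) is forward–backward splitting (see Passty 1979). The equation $Az=0$ is well understood there. If it has a solution of norm at most $R$, then $N$ steps of Halpern's iteration give $\|Ax\|=O(R/(\alpha N))$ (Diakonikolas 2020; Kim 2021), and this order is optimal (Park and Ryu 2022).

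Much work has gone into leaving Hilbert space. Shehu (2019) treated monotone Lipschitz operators on spaces that are 2-uniformly convex and uniformly smooth. On the same spaces, Kimura and Nakajo (2019) treated the class (2). Muangchoo et al. (2022) then proposed the projection-free inertial scheme

$$\begin{cases}x_n=J^{-1}\big(Ja_n+\tau_n(Ja_n-Ja_{n-1})\big),\\ w_n=(J+\nu_nB)^{-1}(Jx_n-\nu_nAx_n),\\ a_{n+1}=J^{-1}\big(\varepsilon_nJx_n+(1-\varepsilon_n)(\mu_nJu+(1-\mu_n)Jw_n)\big),\end{cases} \tag{3}$$

where $J$ is the normalized duality map and $\tau_n$ obeys a summability safeguard.

All these results depend on the geometry of the norm. So does the rate of the mirror-prox method (Nemirovski 2004), which requires a strongly convex function. Even a uniformly convex continuous function exists on the unit ball only if the space is superreflexive (Borwein et al. 2009).

When $A$ is a gradient, no geometry is needed: the method of Frank and Wolfe (1956) has rate $O(1/N)$ in every norm (Jaggi 2013). Its extensions to other monotone operators use additional structure of the operator or of the set (Juditsky and Nemirovski 2016; Gidel et al. 2017). This leaves a basic question. Does (2) alone allow (1) to be solved at a rate that is independent of the space, and if so, at what rate? We know of no published rate of this kind.

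We show that the answer is $1/\log N$, in the following sense.

- On a bounded convex subset of any Banach space, given exact values of $A$ and a backward step, a nested inertial algorithm has gap $O(1/\log N)$ (Theorem 3.1). It solves equations with residual of the same order, given a bound on the norm of a zero (Corollary 3.2).
- No method, deterministic or randomized, improves this order in $\ell_1$. No deterministic method improves it in $L_1[0,1]$, or uniformly over the spaces $\ell_p$, $1<p\le2$, to which (3) applies (Theorem 3.3).

Thus the worst-case number of evaluations needed for residual $\varepsilon$ is $\exp(\Theta(R/(\alpha\varepsilon)))$ as $\varepsilon\to0$, whereas $O(R/(\alpha\varepsilon))$ evaluations suffice for gradients. In Sect. 4 we deduce a strong convergence theorem that needs neither uniform convexity nor uniform smoothness.

## 2 Preliminaries

Throughout, $C\subset E$ is a convex set of diameter at most $D$, the function $g:C\to\mathbb R$ is convex, and $B$ is a monotone operator whose domain meets $C$. We work with the following form of (1):

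$$\text{find } z\in C,\ b\in Bz\quad\text{with}\quad\langle y-z,Az+b\rangle+g(y)-g(z)\ge0\quad\forall y\in C. \tag{4}$$

If $g=0$ and $B$ is maximal monotone with domain in $C$, then (4) is exactly (1). If $g=0$ and $B=0$, it is the variational inequality for $A$ on $C$.

For $x\in C$ and $w\in E^*$, put

$$V(x,w)=\sup\{\langle x-y,w+v\rangle+g(x)-g(y):\ y\in C,\ v\in By\}.$$

We call $V(x,Ax)$ the *gap* of $x$. For a variational inequality it is the usual gap $\sup_{y\in C}\langle x-y,Ax\rangle$. In the first case above, $V(x,Ax)\le\varepsilon$ says that $-Ax$ lies in the $\varepsilon$-enlargement of $B$ at $x$ (Burachik et al. 1997).

Part (b) of the next lemma is the convexity of the function of Fitzpatrick (1988), also known as the transportation formula (Burachik and Svaiter 1999).

**Lemma 2.1** *Let $x,x'\in C$ and $w,w'\in E^*$.*

(a) $V(x,w)\le V(x,w')+D\|w-w'\|$.

(b) $V\big(\frac{x+x'}2,\frac{w+w'}2\big)\le\frac12V(x,w)+\frac12V(x',w')-\frac14\langle x-x',w-w'\rangle$.

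(c) *If $x$ solves (4) for the constant operator $A\equiv w$, then $V(x,w)\le0$.*

(d) *If $A$ satisfies (2) and $z$ solves (4), then $\alpha\|Ax-Az\|^2\le V(x,Ax)$.*

*Proof* Part (a) holds because $\|x-y\|\le D$ for $y\in C$. For (b), use the convexity of $g$ and the identity

$$\Big\langle\tfrac{x+x'}2-y,\tfrac{w+w'}2+v\Big\rangle=\tfrac12\langle x-y,w+v\rangle+\tfrac12\langle x'-y,w'+v\rangle-\tfrac14\langle x-x',w-w'\rangle.$$

For (c), let $b\in Bx$ be as in (4). Monotonicity gives $\langle x-y,w+v\rangle\le\langle x-y,w+b\rangle\le g(y)-g(x)$. For (d), take $(y,v)=(z,b)$ in the supremum. By (4), $V(x,Ax)\ge\langle x-z,Ax-Az\rangle$, and (2) applies. □

A *backward map with tolerance* $\delta\ge0$ is a map $Q:E^*\to C$ such that $V(Qw,w)\le\delta$ for all $w$. For a variational inequality, $Qw$ is any point that minimizes $\langle\cdot,w\rangle$ on $C$ up to $\delta$. Such a point exists in every Banach space when $\delta>0$. For general $B$ we use the following classical facts.

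**Lemma 2.2** (Rockafellar 1970a; Cioranescu 1990) *Let $E$ be reflexive. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is onto $E^*$.*

**Remark 1** Suppose that $E$ is reflexive, $B$ is maximal monotone, $C$ is closed with interior meeting the domain of $B$, and $g$ is convex and continuous on $E$. Let $\iota_C$ be the indicator function of $C$. By Lemma 2.2, $B+\partial(g+\iota_C)$ is onto. By Lemma 2.1(c), any choice of $Qw\in(B+\partial(g+\iota_C))^{-1}(-w)$ defines a backward map with tolerance $0$.

**Lemma 2.3** (Hartman and Stampacchia 1966) *If $K\subset\mathbb R^k$ is nonempty, compact and convex, and $F:K\to\mathbb R^k$ is continuous, then some $\lambda\in K$ satisfies $\langle\lambda'-\lambda,F\lambda\rangle\ge0$ for all $\lambda'\in K$.*

The last two lemmas provide the operator used in the lower bound. Fix an integer $k\ge2$ and put $L=4+2\ln k$. For $1\le m\le k$, let

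$$\Delta_m=\Big\{\lambda\in\mathbb R^k:\ \lambda_i\ge0,\ \sum_i\lambda_i\le1,\ \lambda_i=0\text{ for }i>m\Big\}.$$

For $h\in\mathbb R^k$ and $0\le i\le k$, write $H_i=\sum_{j>i}h_j$. Then $|h|_*=\max_i|H_i|$ is a norm on $\mathbb R^k$.

**Lemma 2.4** *There is a continuous map $S:\Delta_k\to\mathbb R^k$ such that*

(i) $\langle\lambda-\lambda',S(\lambda)-S(\lambda')\rangle\ge|\lambda-\lambda'|_*^2$ *for all $\lambda,\lambda'\in\Delta_k$;*

(ii) $-2L\le S_i(\lambda)\le18L$ *for all $i$ and $\lambda$;*

(iii) $S_j(\lambda)\ge S_m(\lambda)+2L/k$ *whenever $\lambda\in\Delta_m$ and $j>m$.*

*Proof* Put $p_i=\lambda_i+k^{-2}$ and $t_i=\sum_{j>i}p_j$, and define

$$S_i(\lambda)=t_i\ln p_i+\sum_{j<i}p_j(1-\ln p_j)+2t_{i-1}(4-\ln t_{i-1})+2L\Big(p_i+2\sum_{j<i}p_j\Big)+\frac{6Li}{k}. \tag{5}$$

For $1\le i\le k$ we have $k^{-2}\le p_i\le t_{i-1}\le t_0\le3/2$. Hence $S$ is smooth near $\Delta_k$, and

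$$|\ln p_i|\le L,\qquad0\le1-\ln p_i\le L,\qquad3\le4-\ln t_{i-1}\le L.$$

The five terms of (5) therefore lie in $[-\frac32L,\frac32L]$, $[0,\frac32L]$, $[0,3L]$, $[0,6L]$ and $[0,6L]$, respectively. This proves (ii).

Let $\lambda\in\Delta_m$ and $j>m$. Then $t_j\le t_m\le1/k$ and $t_{m-1}\le p_m+1/k$. Comparing the five terms in order gives

$$S_j(\lambda)-S_m(\lambda)\ge-\frac{2L}k+0-2L\Big(p_m+\frac1k\Big)+2Lp_m+\frac{6L}k=\frac{2L}k,$$

which is (iii).

To prove (i), we compute $\langle h,S'(\lambda)h\rangle$. The first two terms of (5) contribute

$$\sum_ih_i\Big(H_i\ln p_i+\frac{t_i}{p_i}h_i-\sum_{j<i}h_j\ln p_j\Big)=\sum_i\frac{t_i}{p_i}h_i^2,$$

since the logarithms cancel when the order of summation is exchanged.

For the third term, put $\gamma_i=3-\ln t_i\ge2$ for $0\le i<k$. We have $2H_{i-1}h_i=H_{i-1}^2-H_i^2+h_i^2$ and $H_k=0$. So this term contributes

$$\sum_{i=1}^k2\gamma_{i-1}H_{i-1}h_i=\gamma_0H_0^2+\sum_{i=1}^{k-1}(\gamma_i-\gamma_{i-1})H_i^2+\sum_{i=1}^k\gamma_{i-1}h_i^2.$$

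Here $\gamma_i-\gamma_{i-1}=\ln(t_{i-1}/t_i)\ge p_i/t_{i-1}$. The fourth term contributes $2LH_0^2\ge0$, and the fifth is constant. Altogether,

$$\langle h,S'(\lambda)h\rangle\ge\sum_{i=1}^k\Big(2h_i^2+\frac{t_i}{p_i}h_i^2+\frac{p_i}{t_{i-1}}H_i^2\Big)=\sum_{i=1}^k\Big(h_i^2+\frac{t_{i-1}}{p_i}h_i^2+\frac{p_i}{t_{i-1}}H_i^2\Big).$$

By the arithmetic–geometric mean inequality, the right side is at least $\sum_i(h_i^2+2|h_iH_i|)$. On the other hand, for every $m$,

$$H_m^2=\sum_{i>m}(H_{i-1}^2-H_i^2)=\sum_{i>m}(h_i^2+2h_iH_i).$$

Thus $\langle h,S'(\lambda)h\rangle\ge|h|_*^2$. Integration along the segment from $\lambda'$ to $\lambda$ gives (i). □

The cancellation of the logarithms is the one familiar from monotone operators of saddle functions (Rockafellar 1970b).

**Lemma 2.5** *There are continuous maps $\Lambda^m:\mathbb R^k\to\Delta_m$, $1\le m\le k$, such that $\Lambda^m(c)$ depends only on $c_1,\dots,c_m$, and $\Lambda=\Lambda^k$ has the following properties.*

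(i) $|\Lambda(c)-\Lambda(c')|_*^2\le21L\,\langle\Lambda(c)-\Lambda(c'),c-c'\rangle$.

(ii) $\Lambda(-1,\dots,-1)=0$.

(iii) *If $|c_j|\le1/(21k)$ for all $j\ge m$, then $\Lambda(c)=\Lambda^m(c)$ and $\sum_i\Lambda_i(c)=1$.*

*Proof* Put $\xi_i=19L+21Lc_i$. By Lemma 2.3, there is $\lambda\in\Delta_m$ with

$$\langle\lambda'-\lambda,S(\lambda)-\xi\rangle\ge0\qquad\forall\lambda'\in\Delta_m. \tag{6}$$

This condition involves only $c_1,\dots,c_m$. Suppose that $\lambda$ and $\lambda'$ solve it for $c$ and $c'$. Adding the two inequalities and using Lemma 2.4(i), we get

$$|\lambda-\lambda'|_*^2\le21L\langle\lambda-\lambda',c-c'\rangle.$$

So the solution $\Lambda^m(c)$ is unique and continuous in $c$, and (i) holds. If all $c_i=-1$, then $S_i(0)-\xi_i\ge0$ for all $i$ by Lemma 2.4(ii). This gives (ii).

For (iii), let $\lambda=\Lambda^m(c)$ and $r=S(\lambda)-\xi$. We have $|\xi_j-19L|\le L/k$ for $j\ge m$. Hence Lemma 2.4(ii) gives $r_m<0$, and Lemma 2.4(iii) gives $r_j\ge r_m$ for $j>m$. The least coordinate of $r$ is therefore negative and is attained at an index at most $m$. By (6), $\lambda$ minimizes $\langle\cdot,r\rangle$ on $\Delta_m$. It follows that $\sum_i\lambda_i=1$ and that $\lambda$ also minimizes $\langle\cdot,r\rangle$ on $\Delta_k$. By uniqueness, $\lambda=\Lambda(c)$. □

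## 3 Main results

Fix a backward map $Q$ and put $\theta_n=\frac{n+1}{n+5}$. For a map $F:C\to E^*$ and a point $a\in C$, define $T_0(F,a)=Q(Fa)$. Then define $T_{n+1}(F,a)$ recursively by

$$\begin{cases}x=T_n(F,a),\\[2pt] \widetilde F(\cdot)=Fx+2\theta_n\Big(F\big(\tfrac{x+\,\cdot}{2}\big)-Fx\Big),\\[2pt] y=T_n(\widetilde F,x),\\[2pt] T_{n+1}(F,a)=\tfrac12(x+y).\end{cases} \tag{7}$$

With $x^+=(x+y)/2$, the second line gives

$$\widetilde Fy=Fx^++\tau_n(Fx^+-Fx),\qquad\tau_n=\frac{n-3}{n+5}.$$

This is an inertial extrapolation of operator values, as in Malitsky and Tam (2020), but here it is nested over all dyadic scales. The recursion uses neither $\alpha$, nor $D$, nor the norm, and it has no safeguard.

**Theorem 3.1** *Let $E$ be any real Banach space, and let $C$, $D$, $g$ and $B$ be as in Sect. 2. Let $Q$ be a backward map with tolerance $\delta$, and let $A:C\to E^*$ be $\alpha$-inverse strongly monotone. Given $a\in C$, put $a_n=T_n(A,a)$. Then*

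$$V(a_n,Aa_n)\le\frac{4D^2}{\alpha(n+4)}+\delta\qquad(n\ge0). \tag{8}$$

*The points $a_0,\dots,a_n$ are computed with $2^n+1$ evaluations of $A$ and $2^n$ evaluations of $Q$. If $\delta=0$ and $z$ solves (4), then also $\|Aa_n-Az\|\le2D/(\alpha\sqrt{n+4})$.*

*Proof* We prove (8) by induction on $n$, for all $A$, $\alpha$ and $a$ simultaneously. By (2), $A$ is $1/\alpha$-Lipschitz. So Lemma 2.1(a) gives

$$V(a_0,Aa_0)\le V(a_0,Aa)+D\|Aa_0-Aa\|\le\delta+D^2/\alpha,$$

which is (8) for $n=0$.

Assume (8) for $n$. Let $x$, $\widetilde A$ and $y$ be given by (7) with $F=A$, and put

$$x^+=\frac{x+y}2,\qquad d=Ax^+-Ax,\qquad\varepsilon=\frac4{n+4},\qquad\eta=1-\theta_n=\frac4{n+5}.$$

We first check that $\widetilde A$ is $(\alpha/\theta_n)$-inverse strongly monotone. For $y_1,y_2\in C$ and $x_i=(x+y_i)/2$,

$$\begin{aligned}\langle y_1-y_2,\widetilde Ay_1-\widetilde Ay_2\rangle&=4\theta_n\langle x_1-x_2,Ax_1-Ax_2\rangle\\&\ge4\theta_n\alpha\|Ax_1-Ax_2\|^2=\frac\alpha{\theta_n}\|\widetilde Ay_1-\widetilde Ay_2\|^2.\end{aligned}$$

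The induction hypothesis, applied to $A$ and to $\widetilde A$, now gives

$$V(x,Ax)\le\varepsilon\frac{D^2}\alpha+\delta,\qquad V(y,\widetilde Ay)\le\theta_n\varepsilon\frac{D^2}\alpha+\delta.$$

Put $w=Ax+2d$. Since $\widetilde Ay=Ax+2\theta_nd$, Lemma 2.1(a) yields

$$V(y,w)\le V(y,\widetilde Ay)+2\eta D\|d\|.$$

The pair $(x^+,Ax^+)$ is the midpoint of $(x,Ax)$ and $(y,w)$. Moreover, by (2),

$$\tfrac14\langle y-x,w-Ax\rangle=\langle x^+-x,d\rangle\ge\alpha\|d\|^2.$$

Hence Lemma 2.1(b) gives

$$\begin{aligned}V(x^+,Ax^+)&\le\delta+\Big(1-\frac\eta2\Big)\varepsilon\frac{D^2}\alpha+\eta D\|d\|-\alpha\|d\|^2\\&\le\delta+\Big(\varepsilon-\frac{\eta\varepsilon}2+\frac{\eta^2}4\Big)\frac{D^2}\alpha.\end{aligned} \tag{9}$$

Since $\eta\le\varepsilon$, the last bracket is at most $\varepsilon(1-\eta/4)=4/(n+5)$. This proves (8) for $n+1$.

Next we count evaluations. We claim that, once $Fa$ is known, $T_n(F,a)$ and the value of $F$ there cost $2^n$ evaluations each of $F$ and $Q$. This is clear for $n=0$. In (7), the value $\widetilde Fx=Fx$ is known after the first call. Each further value of $\widetilde F$ costs one value of $F$, and $Fx^+$ is determined by $\widetilde Fy$ and $Fx$. The claim follows by induction. The computation of $a_{n+1}$ begins with that of $a_n$, so the earlier points are obtained along the way.

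The last assertion follows from (8) and Lemma 2.1(d). □

**Corollary 3.2** *Let $E$ be any real Banach space, and let $A:E\to E^*$ be $\alpha$-inverse strongly monotone with a zero of norm at most $R$. Let $N\ge2$. Run (7) on the ball $C=\{x:\|x\|\le2R\}$, with $B=0$, $g=0$ and tolerance $\delta=R^2/(\alpha(3+\log_2N))$. Within $N$ evaluations of $A$, it produces a point $x$ with*

$$\|Ax\|\le\frac{65R}{\alpha(3+\log_2N)}.$$

*Proof* Let $z$ be such a zero. By monotonicity, every $x\in C$ satisfies

$$V(x,Ax)=\langle x,Ax\rangle+2R\|Ax\|\ge\langle z,Ax\rangle+2R\|Ax\|\ge R\|Ax\|. \tag{10}$$

Take $n=\lfloor\log_2(N-1)\rfloor$. Then $2^n+1\le N$ and $n+4\ge3+\log_2N$. Apply (8) with $D=4R$. □

We now show that this order cannot be improved. An *$N$-evaluation method* chooses points $x_1,\dots,x_{N+1}\in E$ and returns $x_{N+1}$. Each $x_m$ is an arbitrary function of $Ax_1,\dots,Ax_{m-1}$. The method may know $\alpha$ and $R$, and there is no restriction on its memory or on the size of the $x_m$. In a *randomized* method, $x_m$ is a measurable function of these values and of a random seed.

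The proof follows the resisting oracle scheme of Nemirovski and Yudin (1983); see also Guzmán and Nemirovski (2015). Lemma 2.5(iii) plays the role of the zero-chain property of Carmon et al. (2020).

**Theorem 3.3** *Let $N\ge2$ and $\alpha,R>0$, and put $M=(N+2)^{N+1}$.*

(a) *Suppose that there is a linear map $\pi:E\to\mathbb R^M$ with $\|\pi x\|_1\le\sqrt2\|x\|$, such that every coordinate vector is the image of a vector of norm at most one. Then, for every deterministic $N$-evaluation method, there is an $\alpha$-inverse strongly monotone $A:E\to E^*$, with a zero of norm at most $R$, for which*

$$\|Ax_{N+1}\|\ge\frac{R}{1344\,\alpha(3+\log_2N)}. \tag{11}$$

(b) *Let $E=\ell_1$ and $\beta>0$. For every randomized $N$-evaluation method, there is such an operator for which (11) holds with probability at least $1-\beta$.*

*Proof* Replacing $A$ by $x\mapsto(R/\alpha)A(x/R)$, we may assume that $\alpha=R=1$. We use Lemma 2.5 with $k=N+1$, and put $\kappa=1/(672L)$. Since $L\le2(3+\log_2N)$, it suffices to obtain $\|Ax_k\|\ge\kappa$.

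*The operator.* We shall construct $f_1,\dots,f_k\in E^*$ and $z\in E$ such that

$$\|z\|\le1,\qquad\langle z,f_i\rangle=-1\ \ \forall i,\qquad\Big\|\sum_ih_if_i\Big\|^2\le32|h|_*^2\ \ \forall h\in\mathbb R^k. \tag{12}$$

Given these, set

$$c(x)=(\langle x,f_i\rangle)_{i\le k},\qquad Ax=\kappa\sum_i\Lambda_i(c(x))f_i.$$

Then $Az=0$ by Lemma 2.5(ii). With $h=\Lambda(c(x))-\Lambda(c(y))$, Lemma 2.5(i) and (12) give

$$\|Ax-Ay\|^2\le32\kappa^2|h|_*^2\le672L\kappa^2\langle h,c(x)-c(y)\rangle=\langle x-y,Ax-Ay\rangle.$$

So $A$ is $1$-inverse strongly monotone.

We choose the functionals while simulating the method. After it proposes $x_m$, we choose $f_m$ and give the answer

$$\kappa\sum_{i\le m}\Lambda^m_i(c(x_m))f_i,$$

which involves only $f_1,\dots,f_m$. Suppose that at the end

$$|\langle x_m,f_j\rangle|\le\frac1{21k}\qquad(1\le m\le j\le k). \tag{13}$$

By Lemma 2.5(iii), each answer then equals $Ax_m$, so the simulation is the true run of the method on $A$. The same lemma gives

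$$\|Ax_k\|\ge-\langle z,Ax_k\rangle=\kappa\sum_i\Lambda_i(c(x_k))=\kappa.$$

It remains to arrange (12) and (13).

*Part (a).* Index the $M=(k+1)^k$ coordinates by the words of length $k$ in an alphabet of $k+1$ letters. For a word $\omega$ of length at most $k$, let $1_\omega$ be the indicator vector of the words that begin with $\omega$. Let $\omega_0$ be the empty word.

At stage $m$, consider the vectors

$$\varphi_m=\sum_s\chi_s1_{\omega_{m-1}s},\qquad\chi\in\mathbb R^{k+1},$$

where $s$ runs over the alphabet. Since $m<k+1$, some $\chi\ne0$ makes $\varphi_m$ orthogonal to $\pi x_1,\dots,\pi x_m$. Scale it so that $\|\chi\|_\infty=1$ and $\chi_s=1$ for some letter $s$. Put $\omega_m=\omega_{m-1}s$ and $f_m=\pi^*\varphi_m$. Then all the numbers in (13) are zero.

Choose $z$ with $\|z\|\le1$ and $\pi z=-e_{\omega_k}$. Then $\langle z,f_i\rangle=-1$ for all $i$. Consider a word whose longest common prefix with $\omega_k$ has length $m$. At this word, $\sum_ih_i\varphi_i$ takes the value

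$$h_1+\dots+h_m+\rho\,h_{m+1}\qquad\text{for some }|\rho|\le1,$$

where the last term is absent if $m=k$. Both $|h_1+\dots+h_m|$ and $|h_{m+1}|$ are at most $2|h|_*$. Thus $\|\sum_ih_i\varphi_i\|_\infty\le4|h|_*$, and the bound on $\pi$ gives (12).

*Part (b).* Index the coordinates of $\ell_1$ by the words of length $k$ in the alphabet $\mathbb N$. At stage $m$, the word $\omega_{m-1}$ is fixed, and the simulated point $x_m$ is a random element of $\ell_1$. For every seed, $\langle|x_m|,1_{\omega_{m-1}s}\rangle\to0$ as $s\to\infty$. So there is a letter $s$, independent of the seed, such that

$$\mathbb P\Big(\langle|x_m|,1_{\omega_{m-1}s}\rangle>\frac1{21k}\Big)\le\frac\beta k.$$

Put $\omega_m=\omega_{m-1}s$ and $f_m=1_{\omega_m}$, and finally $z=-e_{\omega_k}$. Then (12) holds as before. Since $0\le f_j\le f_m$ for $j\ge m$, condition (13) holds with probability at least $1-\beta$. □

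**Remark 2** The hypothesis of (a) holds for every $N$ in $\ell_1$ and in the reflexive space $(\bigoplus_j\ell_1^j)_{\ell_2}$, with $\pi$ a coordinate projection. It holds in $L_1[0,1]$, with $\pi$ given by the integrals over $M$ disjoint intervals. By Hölder's inequality, it also holds in $\ell_p$ when $1\le p\le1+1/(2\log_2M)$.

By (10), Theorem 3.3 also gives a lower bound of order $D^2/(\alpha\log N)$ for the gap of a variational inequality on a ball of diameter $D$.

Let $r_N(E)$ be the infimum, over deterministic $N$-evaluation methods, of the worst-case value of $\|Ax_{N+1}\|$ when $\alpha=R=1$. Corollary 3.2 and Theorem 3.3 give the following.

**Corollary 3.4** *For all $N\ge2$, with the supremum taken over all real Banach spaces,*

$$\frac1{1344\,(3+\log_2N)}\le r_N(\ell_1)\le\sup_Er_N(E)\le\frac{65}{3+\log_2N}.$$

## 4 An application and an example

Scheme (3) is designed to converge strongly to the generalized projection of an anchor $u$ onto the solution set. Theorem 3.1 gives a method with the same limit under much weaker geometric assumptions.

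Let $E$ be reflexive, smooth and strictly convex, with the *Kadec–Klee property*: if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$, then $x_n\to x$. Every reflexive space has an equivalent norm of this kind (see Cioranescu 1990). Put

$$\phi(x,u)=\|x\|^2-2\langle x,Ju\rangle+\|u\|^2\ge(\|x\|-\|u\|)^2.$$

On a nonempty closed convex set $\Omega$, the function $\phi(\cdot,u)$ has a unique minimizer $\Pi_\Omega u$ (Alber and Ryazantseva 2006). Strongly convergent methods in reflexive spaces have previously been built from projections onto outer approximations of the solution set (Combettes and Nguyen 2016). The method below uses a vanishing anchor term instead.

**Theorem 4.1** *Let $E$ be as above. Let $A:E\to E^*$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone, and assume that $\Omega=(A+B)^{-1}0\neq\emptyset$. Fix $u\in E$, and fix $R$ larger than the norm of some point of the domain of $B$. For $n\ge1$, put*

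$$\mu_n=n^{-1/4},\qquad C_n=\{x:\|x\|\le Rn^{1/4}\},\qquad g_n=\mu_n\phi(\cdot,u).$$

*Let $z_n=T_n(A,0)$, computed with the backward map of Remark 1 for $C_n$, $g_n$ and $B$. Then $\{z_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof* The operator $A$ is continuous and monotone, hence maximal monotone. By Lemma 2.2, so is $A+B$. Thus $\Omega$ is closed and convex. Let $z=\Pi_\Omega u$ and

$$\sigma_n=\frac{16R^2\sqrt n}{\alpha(n+4)},$$

so that $\sigma_n/\mu_n\to0$. Fix $y$ and $v\in By$. For all large $n$ we have $y\in C_n$, and (8) gives

$$\langle z_n-y,Az_n+v\rangle+\mu_n\big(\phi(z_n,u)-\phi(y,u)\big)\le\sigma_n. \tag{14}$$

Taking $(y,v)=(z,-Az)$ and using (2), we get

$$\alpha\|Az_n-Az\|^2+\mu_n\phi(z_n,u)\le\mu_n\phi(z,u)+\sigma_n.$$

Hence $Az_n\to Az$ and $\limsup_n\phi(z_n,u)\le\phi(z,u)$. In particular, $\{z_n\}$ is bounded.

Let a subsequence converge weakly to $\bar z$. Passing to the limit in (14) gives $\langle\bar z-y,-Az-v\rangle\ge0$ whenever $v\in By$. By maximality, $-Az\in B\bar z$. Along the same subsequence,

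$$\alpha\|A\bar z-Az_n\|^2\le\langle\bar z-z_n,A\bar z-Az_n\rangle\to0.$$

So $A\bar z=Az$ and $\bar z\in\Omega$. Weak lower semicontinuity gives $\phi(\bar z,u)\le\phi(z,u)$, and therefore $\bar z=z$.

It follows that $z_n\rightharpoonup z$ and $\phi(z_n,u)\to\phi(z,u)$. Consequently $\|z_n\|\to\|z\|$, and the Kadec–Klee property gives $z_n\to z$. □

**Example 1** (An example in $\ell_1$) In Theorem 3.1, condition (2) cannot be weakened to the monotonicity and Lipschitz continuity assumed by Shehu (2019). Consider the operator of Gossez (1972),

$$G:\ell_1\to\ell_\infty,\qquad(Gx)_i=\sum_{j>i}x_j-\sum_{j<i}x_j.$$

It is linear with norm one, and it is monotone because $\langle x,Gx\rangle=0$. Let $C$ be the set of probability vectors, with $B=0$ and $g=0$. For every $x\in C$,

$$V(x,Gx)\ge\lim_{i\to\infty}\langle x-e_i,Gx\rangle=1.$$

So this variational inequality has no approximate solutions at all. By Theorem 3.1, every inverse strongly monotone variational inequality on the same set has points of arbitrarily small gap.

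## 5 Discussion

Inequality (9) explains the logarithm. Condition (2) is unchanged when the graph of $A$ is magnified about one of its points. Damping the magnified values by the factor $1-\eta$ gains $\eta\varepsilon/2$ in the normalized gap, and (2) limits the resulting error to $\eta^2/4$. Each doubling of the work thus reduces $\varepsilon$ by about $\varepsilon^2/4$. Theorem 3.3 shows that, up to constants, nothing more can be extracted from (2).

The rate is slow, and on a fixed space with good geometry one should use methods that exploit the norm. Remark 2 shows, however, that geometric constants cannot be removed from their bounds. In $\ell_p$, the best deterministic residual remains of order $1/\log N$ as long as $2(N+1)\log_2(N+2)\le1/(p-1)$.

The results have three limitations. The values of $A$ are assumed to be exact. For a general $B$ we bound the gap, and we do not determine the best rate for $\operatorname{dist}(0,Ax+Bx)$. Finally, we do not claim that $1/\log N$ is the exact order in every nonreflexive space; for instance, Theorem 3.3 does not cover $c_0$.

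## 6 Conclusion

Given exact operator values and a backward step, inverse strongly monotone problems on bounded convex sets can be solved in every real Banach space with gap $O(1/\log N)$. The nested inertial algorithm (7) attains this order, and no method improves it in $\ell_1$. With a vanishing anchor term, the algorithm also converges strongly for solvable inclusions with maximal monotone $B$ in reflexive, smooth, strictly convex spaces with the Kadec–Klee property.
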